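# Information-Theoretic Experimental Design under Unknown Smoothness: The White Noise Model

Claude

*Autonomous unpublished manuscript*

**We ask how fast information-maximizing design can learn a system of unknown smoothness. Our setting is the gaussian white noise model, in which each trial measures one coefficient of an infinite sequence. We judge a design by the best worst-case error over a Sobolev ball that any estimator can extract from its data. A single nonadaptive design attains the optimal exponent for every degree of smoothness. We prove that information maximization attains it for at most one, under every hierarchical gaussian prior whose variances are bounded, ordered, and free of low plateaus. Two standard priors do much worse. With a geometrically distributed number of coefficients, the error decays only as a power of $\log\log N$ after $N$ trials, and we find its exact constant. With an exponential prior on the smoothness, the error does not tend to zero. Finally, we construct a prior with unordered variances under which unmodified information maximization attains all the optimal rates, up to logarithmic factors.**

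## 1 Introduction

An experimenter rarely knows in advance how complicated the system under study is. A receptive field may be described by three Fourier coefficients or may need three hundred. The usual Bayesian response is to let the prior cover all these possibilities, and the usual Bayesian design chooses each stimulus to be as informative as possible. One would hope that the two together give an experiment that finds the right level of complexity by itself. Do they?

We study this question in the white noise model of Paninski (2005, section 5.2). The system is a sequence $\theta=(\theta_1,\theta_2,\dots)$. On each trial we select a stimulus $x\in\{1,2,\dots\}$, for example a grating of frequency $x$, and observe
$$y=\theta_x+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),$$
with independent noise on each trial. The prior is hierarchical. A *spectrum* $\lambda=(\lambda_1,\lambda_2,\dots)$ is drawn from a hyperprior $\pi$, and given $\lambda$ the $\theta_j$ are independent $\mathcal N(0,\lambda_j)$. The information-maximization ("infomax") rule selects the $x$ that maximizes
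$$I_x=I(y;\theta\,|\,x) \tag{1.1}$$
under the current posterior. Ties go to the smallest index.

To measure the quality of a design, let $\Theta_\beta=\{\theta:\sum_j j^{2\beta}\theta_j^2\le1\}$ for $\beta>0$, and put
$$R_N(\beta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_\beta}E_\theta\|\hat\theta-\theta\|_2^2 . \tag{1.2}$$
The infimum is over all estimators based on the first $N$ trials, including estimators that know $\beta$. A lower bound on $R_N$ therefore says that the data are inadequate, however they are analyzed.

Every design has $R_N(\beta)\ge c_\beta N^{-\beta/(\beta+1)}$. We call a design *optimal for $\beta$* if $R_N(\beta)\le N^{-\beta/(\beta+1)+o(1)}$. Independent and identically distributed (i.i.d.) sampling from $p(x)\propto1/(x\log^2(x+1))$ is optimal for all $\beta$ at once. These standard facts are checked in appendix A.1.

Criterion 1.1 goes back to Lindley (1956) and MacKay (1992). Its asymptotic efficiency in smooth finite-dimensional models is the subject of Paninski (2005) and Kujala (2016), and Li and Zhao (2024) treat related likelihood-based rules. There are also Bayesian guarantees for finitely many hypotheses (Chen, Hassani, Karbasi, & Krause, 2015), and consistency theorems for greedy designs under a fixed gaussian process prior (Bect, Bachoc, & Ginsbourger, 2019). Under a fixed gaussian prior with gaussian noise, however, infomax ignores the responses altogether. In this setting it is the hierarchy that makes the design adaptive (Krause & Guestrin, 2007; Park & Pillow, 2012).

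With passively collected data, suitable hierarchical priors are known to adapt to unknown smoothness (van der Vaart & van Zanten, 2009; Arbel, Gayraud, & Rousseau, 2013; Knapik, Szabó, van der Vaart, & van Zanten, 2016). We know of no corresponding theory for infomax data. The closest negative results concern other problems:

- Expected-improvement optimization with estimated hyperparameters can fail to converge (Bull, 2011).
- Signals with long gaps in their coefficients defeat adaptive credible sets (Szabó, van der Vaart, & van Zanten, 2015).
- No bandit algorithm adapts to smoothness in cumulative regret (Locatelli & Carpentier, 2018).

In our problem, adaptation is possible and even easy. The question is whether infomax achieves it.

Our main result (section 2) is that it does not, for any hyperprior on a broad class of ordered spectra. Section 3 gives sharper results for two common priors. Section 4 shows that a different kind of prior does make infomax optimal for every $\beta$. Our starting point is an observation in appendix A.2 of Paninski (2005): the gain from checking an unlikely hypothesis is proportional to its posterior mass, and it must compete with a gain of order $1/N$ from refining a likely one.

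## 2 Results

We assume that for some fixed $\rho\in(0,1)$, the following hold $\pi$-almost surely:

1. *The spectrum is bounded and ordered:* $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$, and $\lambda_1>0$.
2. *It has no low plateaus:* $\lambda_{2j}\le\rho\lambda_j$ whenever $\lambda_j\le\rho$.

The hyperprior is otherwise arbitrary and may be infinite-dimensional.

If $\lambda$ were known, the most information obtainable in $N$ trials (cf. Srinivas, Krause, Kakade, & Seeger, 2010) would be
$$\Gamma_N(\lambda)=\sup_{n_1+n_2+\dots\le N}\ \tfrac12\sum_j\log(1+n_j\lambda_j).$$
For every $J$, the ordering gives
$$\Gamma_N(\lambda)\le\tfrac12J\log(1+N)+\tfrac12N\lambda_J. \tag{2.1}$$
The behavior of infomax is governed by a soft minimum of $\Gamma_N$ over the hyperprior:
$$\Phi(N)=-\log\int\lambda_1e^{-\Gamma_N(\lambda)}\,d\pi(\lambda).$$
This function is nonnegative, nondecreasing, and $O(N)$.

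Let $J_N$ be the largest stimulus presented in the first $N$ trials, and let $P_0$ be the law of the experiment when $\theta=0$. The first lemma limits how far infomax looks. The second shows that measuring a smooth signal accurately forces $\Phi$ to grow slowly. All proofs are in appendix A.

**Lemma 1 (Reach).** *Under conditions 1 and 2, there is a constant $C_0=C_0(\rho)$ such that for all large $N$ and all $D\ge\Phi(N)+\log(1+N)$,*
$$P_0\left(J_N\ge D(\log N)^{C_0}\right)\le10e^{-D}.$$

**Lemma 2 (Depth).** *Assume conditions 1 and 2. Fix $\beta>0$ and integers $m=m_N\le N$ with $m\to\infty$. There are constants $c,C>0$ such that for each large $N$, either*
$$R_N(\beta)\ge c\,m^{-2\beta/(2\beta+1)},$$
*or else*
$$\Phi(N')\le(\log N)^C\left(\Phi(N)+m^{1/(2\beta+1)}+N'/m\right)\quad\text{for all }N'\le N^2. \tag{2.2}$$

**Theorem 1 (No adaptation).** *Under conditions 1 and 2, infomax is optimal for at most one value of $\beta$. More precisely:*

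*(a) For every $\beta$ and all large $N$, $R_N(\beta)\ge\left[(1+\Phi(N))(\log N)^{C_0+2}\right]^{-2\beta}$.*

*(b) If infomax is optimal for $\beta$, then for every $\beta'<\beta$,*
$$R_N(\beta')\ge N^{-\beta'/(\beta+1)-o(1)}.$$

*(c) If $\Phi(N)=N^{a+o(1)}$ with $0<a<1$, then for every $\beta$,*
$$R_N(\beta)\ge N^{-\min\{2a\beta,\ 2(1-a)\beta/(2\beta+1)\}-o(1)}.$$
*The fixed spectrum $\lambda_j=j^{-(1-a)/a}$ has $\Phi(N)=N^{a+o(1)}$ and attains this exponent for every $\beta$.*

Part (c) says that, in worst-case exponents, the hierarchy buys nothing. A single gaussian prior, whose design ignores the data, does at least as well for all $\beta$ simultaneously. Making the hierarchy more inclusive can also do great harm.

**Corollary 1.** *Assume conditions 1 and 2, and suppose that for every $s$ the event $\{\lambda_j=O(j^{-s})\}$ has positive $\pi$-probability. Then $R_N(\beta)=N^{-o(1)}$ for every $\beta$.*

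Thus any weight on arbitrarily smooth systems, however small, destroys every polynomial rate. Part (a) shows why: the reach of the experiment is set by the smoothest component of the prior. A run of small coefficients discredits the rough spectra, and the experiment then has no reason to collect the data that would restore them. This is the opposite of the failure in Paninski's example, where $\lambda_j\equiv1$ and the rule never stays with any stimulus.

Conditions 1 and 2 hold with $\rho=0.6$ for the usual spectra:
$$1_{\{j\le K\}},\qquad \tau j^{-s},\qquad \tau j^{-s}1_{\{j\le K\}},\qquad(1+\omega^2j^2)^{-s/2},\qquad e^{-\omega^2j^2}.$$
Here $K\ge1$, $0<\tau\le1$, $s\ge1$, and $\omega>0$. The theorem therefore covers any joint prior on truncation, amplitude, smoothness, and length scale in these families, and any mixture of the families.

## 3 Applications

**3.1 Unknown Number of Coefficients.** Let $\lambda_j=1_{\{j\le K\}}$ with $K$ random. This is a sieve prior of the kind studied by Arbel et al. (2013). For geometric $K$, we can compute the risk exactly to first order.

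**Theorem 2 (Doubly logarithmic rate).** *Let $\pi(K=k)=(1-r)r^{k-1}$, with $0<r<1$. For every $\beta>0$, infomax has*
$$R_N(\beta)=(1+o(1))\left(\frac{\log(3/2)}{\log\log N}\right)^{2\beta}.$$

The constant has a simple informal explanation. Suppose $\theta=0$ and stimulus $j$ has been presented $n_j$ times. Its gain is of order $w_j/n_j$, where $w_j$ is the posterior probability that $K\ge j$. Each coefficient that looks like zero contributes an Occam factor, so $w_{j+1}\approx w_j/\sqrt{n_{j+1}}$. Since infomax equalizes the gains,
$$n_{j+1}\approx n_j^{2/3}.$$
The counts therefore run $N,N^{2/3},N^{4/9},\dots$, and they reach order one after about $\log\log N/\log(3/2)$ steps.

**3.2 Unknown Smoothness Exponent.** Now let $\lambda_j=j^{-s}$ with $s$ random, as in Knapik et al. (2016). Here the exploration can stop altogether.

**Theorem 3 (Inconsistency).** *Suppose $s$ has a density $h$ on $[1,\infty)$ satisfying $h(3s/2)\ge e^{-c_hs}h(s)$ for some constant $c_h$ and all $s\ge1$. There are $J<\infty$ and $\delta>0$ such that whenever $\theta_1=\dots=\theta_{J-1}=0$, with probability at least $\delta$ infomax never presents a stimulus $x\ge J$.*

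*Consequently, $\inf_NR_N(\beta)>0$ for every $\beta$, and the posterior is inconsistent at every such $\theta\ne0$.*

Exponential and Pareto densities satisfy the hypothesis. The prior on $\theta$ has full support in $\ell^2$, so the failure is not due to misspecification.

**3.3 Unknown Length Scale.** Consider the squared-exponential spectrum $\lambda_j=e^{-\omega^2j^2}$. Equation 2.1 gives $\Phi(N)=O(\log^{3/2}N)$ under any hyperprior on $\omega$. By theorem 1(a), $R_N(\beta)$ decays no faster than a power of $\log N$.

## 4 A Positive Example

Under an ordered spectrum, evidence that some variances are small is also evidence that all later ones are small. We now construct a prior that keeps open the possibility of an isolated coefficient, at any position and on any scale.

Let $p_j\propto1/(j\log^3(j+1))$ with $\sum_jp_j=1/2$. Let $q_l\propto(l+1)^{-2}$, for $l\ge0$, with $\sum_lq_l=1$. Draw a finite set $\mathcal A$ of active coefficients with probability proportional to
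$$|\mathcal A|!\prod_{j\in\mathcal A}p_j. \tag{4.1}$$
Set $\lambda_j=0$ for $j\notin\mathcal A$. For each $j\in\mathcal A$ independently, set $\lambda_j=2^{-l}$ with probability $q_l$.

This is a sparse prior in the spirit of Castillo and van der Vaart (2012). The wide range of scales keeps a coefficient interesting even after it has looked like zero for a long time. The factorial makes each discovery raise the odds of further discoveries, so that searching remains competitive with refining.

**Theorem 4 (Adaptation).** *Under this prior, for every $\beta>0$ there is a constant $C$ such that, for all large $N$, infomax has*
$$R_N(\beta)\le N^{-\beta/(\beta+1)}(\log N)^C.$$

Thus some restriction on the spectra is necessary in theorem 1.

## 5 Directions

**5.1 Other Rules.** The lower bounds in theorems 1 to 3 use only two properties of infomax: new stimuli are introduced in order, and inequality A.3 below holds. Both are shared by the rule that selects the coefficient of largest posterior variance, so the same lower bounds apply to it.

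An experimenter who wishes to keep a standard prior can instead change the rule. Devoting a fraction $1/\log N$ of the trials to the i.i.d. design of section 1 makes any design optimal for all $\beta$. This supports the passive sampling that Paninski (2005) proposed as a safeguard for consistency.

**5.2 Other Models.** Our proofs use the fact that each trial measures one coefficient. We have not treated arbitrary unit-norm stimuli, or regression at freely chosen points, where one stimulus can probe many coefficients. Also, theorem 4 concerns the design, and its proof uses a sample-mean estimator. We leave open the contraction rate of the posterior itself.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\beta$ and the prior, but not on $N$ or on $\theta\in\Theta_\beta$.

**A.1 Preliminaries.** We generate the noise from independent tables: the $n$th presentation of stimulus $j$ uses $\varepsilon_{j,n}$. A stimulus is *opened* when it is first presented. At a given time, let $n_j$ be the number of presentations of $j$, let $S_j$ be the sum of its responses, and let $z_j^2=S_j^2/n_j$ (zero if $n_j=0$).

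Given $\lambda$, the posterior of $\theta_j$ is $\mathcal N(S_jv_j,v_j)$, where $v_j=\lambda_j/(1+n_j\lambda_j)$. The posterior of $\lambda$ is proportional to $L\,d\pi$, where
$$L=\prod_j\ell_j,\qquad\ell_j=(1+n_j\lambda_j)^{-1/2}e^{S_j^2v_j/2},\qquad0\le S_j^2v_j\le z_j^2. \tag{A.1}$$
Any product of the $\ell_j$ over a fixed set of indices is a nonnegative $P_0$-martingale. So is its integral against a fixed finite measure on spectra.

*Gains.* Write $\langle\cdot\rangle$ and $\mathrm{Var}$ for the posterior mean and variance. We have $I_j\ge I(y;\theta_j|\lambda)=\frac12\langle\log(1+v_j)\rangle$ and $v_j\le1$. Together with the gaussian upper bound on information, this gives
$$\tfrac13\langle v_j\rangle\le I_j\le\tfrac12\mathrm{Var}\,\theta_j\le\tfrac12(1+z_j^2)\langle v_j\rangle. \tag{A.2}$$
Put $W_j=\int v_jL\,d\pi$. Whenever the rule selects $x$,
$$W_j\le\tfrac32(1+z_x^2)W_x\quad\text{for all }j. \tag{A.3}$$
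Up to time $N$ we have $v_1\ge\lambda_1/(1+N)$ and $L\ge e^{-\Gamma_N}$, so
$$W_1\ge e^{-\Phi(N)}/(1+N). \tag{A.4}$$

*Order of opening.* Assume condition 1, and let $j<j'$ both be unopened. Their predictive densities $f_j,f_{j'}$ are centered gaussian scale mixtures, and $|y|$ is stochastically larger under $f_j$. Since $-\log f_j$ increases with $|y|$,
$$-\int f_{j'}\log f_{j'}\le-\int f_{j'}\log f_j\le-\int f_j\log f_j$$
(a comparison also used by Eskenazis, Nayar, & Tkocz, 2018). Hence $I_j\ge I_{j'}$. The maximum of equation 1.1 is therefore attained, and stimuli are opened in the order $1,2,3,\dots$.

*Noise.* The maximal inequality for gaussian sums gives
$$P\left(\max_{2^i\le n<2^{i+1}}(\varepsilon_{j,1}+\dots+\varepsilon_{j,n})^2/n>u\right)\le2e^{-u/4}. \tag{A.5}$$
Let $\zeta_j$ be the corresponding maximum over $n\le N$. Summing over blocks and integrating the tail gives $Ee^{\zeta_j/8}\le C\sqrt{\log N}$. By independence and Markov's inequality, for large $N$ and every $k$,
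$$P\left(\prod_{j\le k}e^{\zeta_j/2}>(\log N)^{4k}\right)\le e^{-k}. \tag{A.6}$$
At most $N$ stimuli are opened in $N$ trials, each with a fresh noise table. A union bound shows that under any $P_\theta$, with probability at least $1-2N^{-2}$,
$$(S_j-n_j\theta_j)^2\le8n_j\log N\quad\text{for all $j$ and all times up to }N. \tag{A.7}$$

*Change of measure.* If an event $E$ is determined by a bounded stopping time $\sigma$, the data processing inequality gives
$$P_\theta(E)\le\frac{\frac12E_\theta\sum_jn_j(\sigma)\theta_j^2+\log2}{\log(1/P_0(E))}. \tag{A.8}$$

*Risk.* The laws under $\theta=\pm J^{-\beta}e_J$ both agree with $P_0$ on $\{J_N<J\}$, where $e_J$ is the $J$th unit vector. Therefore
$$R_N(\beta)\ge P_0(J_N<J)\,J^{-2\beta}. \tag{A.9}$$
Conversely, suppose that for every $\theta\in\Theta_\beta$, with probability at least $1-\delta$, all $j\le J$ are presented at least $m$ times. For $j\le J$, estimate $\theta_j$ by the mean of its first $m$ responses when these exist. Use zero in all other cases. This gives
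$$R_N(\beta)\le J/m+J^{-2\beta}+\delta. \tag{A.10}$$

Taking $J=\lceil N^{1/(2\beta+2)}\rceil$ in equation A.10, with a binomial tail bound, proves the claim about i.i.d. sampling in section 1. For the lower bound stated there, take $\theta_j=\pm\sqrt{cJ/N}$ for $j\le J$, and zero elsewhere. Flipping sign $j$ changes the law by a divergence $2c(J/N)E_\theta n_j$, whose average over $j\le J$ is at most $2c$. For small $c$, Assouad's lemma gives risk of order $J^2/N$, as in Arias-Castro, Candès, and Davenport (2013).

We need two more facts. The first says that each newly opened stimulus yields evidence against large variances.

**Lemma 3.** *Let $\mathcal I$ be a finite set of stimuli. Let $\nu$ be a measure of mass at most one on spectra with $u\le\lambda_j\le1$ for all $j\in\mathcal I$. Put $Z=\int\prod_{j\in\mathcal I}\ell_j\,d\nu$. If $\sigma$ is a stopping time by which all of $\mathcal I$ has been opened, then for $b>0$,*
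$$P_0(\sigma<\infty,\ Z_\sigma\ge b)\le b^{-1/2}e^{-c_0u^2|\mathcal I|},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Opening $j\in\mathcal I$ multiplies $Z$ by $f(y)/\varphi(y)$, where $\varphi$ is the standard normal density and $f$ is a mixture of the densities $\mathcal N(0,1+\lambda_j)$. The probabilities of $[-1,1]$ under $f$ and $\varphi$ differ by at least $cu$, so $\int\sqrt{f\varphi}\le e^{-c_0u^2}$. Hence
$$\sqrt Z\,\exp\left(c_0u^2\,\#\{j\in\mathcal I:n_j>0\}\right)$$
is a nonnegative supermartingale. Apply optional stopping and Markov's inequality. ∎

The second says that, when a stimulus is opened, at least half of its weight $W_J$ comes from outside the spectra under which earlier stimuli would be much more attractive.

**Lemma 4.** *Assume condition 1, and suppose the rule is about to open $J$. Let $k<J$, and let $M\ge1$, possibly depending on $\lambda$. Let $U$ be the set of spectra such that $\lambda_k\ge12M\lambda_J$ and such that $n_j\lambda_j<M$ for at least $k/2$ of the indices $j\le k$. Then*
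$$\int_U\lambda_JL\,d\pi\le W_J/2.$$

*Proof.* For each of those indices, $v_j\ge\lambda_j/(2M)\ge6\lambda_J$. Thus $k^{-1}\sum_{j\le k}v_j\ge3\lambda_J$ on $U$. Integrate against $L\,d\pi$, and use equation A.3 with $z_J=0$. ∎

**A.2 Proof of Lemma 1.** Set $M=(\log N)^{20}$ and $k=\lceil2D\rceil$. Let $J=2^ik$, where $i$ is the least integer with $\rho^{-i}\ge12M$ and $2^i\ge M^3$. Then $J\le D(\log N)^{C_0}$ for a suitable $C_0(\rho)$.

Suppose the rule is about to open $J$ at some time before $N$. Define
$$H=\{\lambda:\lambda_J>\rho/(12M)\},\qquad T=\{\lambda:n_j\lambda_j\ge M\text{ for at least $k/2$ indices }j\le k\}.$$
Outside $H$ we have $\lambda_k\ge12M\lambda_J$. This is immediate if $\lambda_k>\rho$, and otherwise it follows by applying condition 2 $i$ times. Lemma 4, with equations A.3 and A.4, now gives
$$\int_{H\cup T}L\,d\pi\ge W_J/2\ge W_1/3\ge e^{-D}/3.$$
So the integral over $H$ or the integral over $T$ is at least $e^{-D}/6$.

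The set $H$ is fixed, and exactly the stimuli $j<J$ have been opened. By lemma 3, the first possibility has probability at most
$$\sqrt6\,\exp\left(\frac D2-\frac{c_0\rho^2(J-1)}{144M^2}\right)\le3e^{-D}$$
for large $N$, because $J\ge2DM^3$.

For the second possibility, discard the event in equation A.6, which has probability at most $e^{-D}$. Every $\lambda\in T$ then satisfies
$$\prod_{j\le k}\ell_j\le M^{-k/4}(\log N)^{4k}=(\log N)^{-k}\le e^{-2D}.$$
The martingale $\int\prod_{j>k}\ell_j\,d\pi$ must therefore have reached $e^D/6$. By the maximal inequality, this has probability at most $6e^{-D}$. The three probabilities sum to $10e^{-D}$. ∎

**A.3 Proof of Lemma 2.** Let $k=\lfloor m^{1/(2\beta+1)}\rfloor$. Consider the signals with $\theta_j=\pm m^{-1/2}$ for $j\le k$ and $\theta_j=0$ otherwise. All of them lie in $\Theta_\beta$. Put
$$D=\Phi(N)+\log(1+N)+10k,\qquad J=\lceil D(\log N)^{C_0}\rceil.$$
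Let $\sigma$ be the first time before $N$ at which the rule selects a stimulus $x$ that already has $n_x=m$. Set $\sigma=N$ if there is no such time.

Let $E$ be the event that $J_\sigma<J$ and that $z_j^2\le20\log N$ for all $j$ at time $\sigma$. Since $\sum_jn_j(\sigma)\theta_j^2\le k$, lemma 1 and equation A.8 give $P_\theta(J_\sigma\ge J)\le0.1$. With equation A.7, this shows that $P_\theta(E)\ge0.8$ for all our signals when $N$ is large.

*Case 1: some history in $E$ has $\sigma<N$.* Evaluate all quantities at time $\sigma$ on that history, and put $\Lambda=\frac32(1+20\log N)$. By equation A.3, both $W_1$ and $W_J$ are at most $\Lambda W_x$.

Since $v_x\le1/m$ and $v_J=\lambda_J$, the spectra with $\lambda_J>2\Lambda/m$ contribute at most $W_J/(2\Lambda)\le W_x/2$ to $W_x$. Using $v_x\le\lambda_1$, we get
$$\int_{\{\lambda_J\le2\Lambda/m\}}\lambda_1L\,d\pi\ge W_x/2\ge e^{-D}/(2\Lambda).$$
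On $E$ we have $L\le N^{10J}$. Applying equation 2.1 on the same set of spectra gives
$$\Phi(N')\le D+\log(2\Lambda)+10J\log N+\tfrac12J\log(1+N')+\Lambda N'/m.$$
This implies equation 2.2.

*Case 2: $\sigma=N$ throughout $E$.* On $\{\sigma=N\}$, any estimator agrees with a function of the first $m$ potential responses to each stimulus. Choose the $k$ signs uniformly at random. Given these responses, the signs are independent.

With probability greater than $0.47$, the mean response to a given $j\le k$ has absolute value at most $m^{-1/2}$. In that case either sign has conditional probability at least $1/(1+e^2)>0.11$. By the law of large numbers, any such function misses at least $k/30$ signs with probability tending to one, uniformly over functions.

Each miss costs at least $1/m$. Since $P(E)\ge0.8$, the loss is at least $k/(30m)$ with probability at least $1/2$. This gives the first alternative. ∎

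**A.4 Proofs of Theorem 1 and Corollary 1.** Part (a) follows from equation A.9 and lemma 1 with $D=\Phi(N)+\log(1+N)$.

For part (b), put $b=1/(2\beta+2)$ and
$$\gamma=\limsup_N\frac{\log(1+\Phi(N))}{\log N}\le1.$$
Fix a small $\eta>0$, and apply lemma 2 with $m=\lceil N^{1-b-\eta}\rceil$. Optimality for $\beta$ excludes the first alternative for all large $N$. Hence
$$\Phi(\lfloor N^{1+\eta}\rfloor)\le(\log N)^C\left(\Phi(N)+N^{b+2\eta}\right).$$
Since $\Phi$ is monotone, $(1+\eta)\gamma\le\max(\gamma,b+2\eta)$. This forces $\gamma\le b+2\eta$, and so $\gamma\le b$.

Part (a) now gives $R_N(\beta')\ge N^{-2b\beta'-o(1)}$, which is part (b). For $\beta'<\beta$ we have $\beta'/(\beta+1)<\beta'/(\beta'+1)$. Thus infomax cannot be optimal for two different values.

For part (c), if $a\le b$, the minimum is $2a\beta$ and part (a) applies. If $a>b$, take $m=\lceil N^{1-a+\eta}\rceil$ and $N'=\lfloor N^{1+\eta}\rfloor$. For small $\eta$, equation 2.2 would read $N^{a(1+\eta)+o(1)}\le N^{a+o(1)}$, which is false. So the first alternative of lemma 2 holds, and we let $\eta\to0$.

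For the fixed spectrum in part (c), infomax selects the $j$ that minimizes $j^{(1-a)/a}+n_j$. After $N$ trials, this gives $n_j\ge cN^{1-a}$ for all $j\le cN^a$. This allocation and equation 2.1 show that $\Phi(N)=N^{a+o(1)}$. Equation A.10, with $J$ of order $\min(N^a,N^{(1-a)/(2\beta+1)})$, gives the stated exponent.

For the corollary, fix $s$. For some $C$, the set $\{\lambda:\lambda_j\le Cj^{-s}\text{ for all }j\}$ has positive probability. Equation 2.1 then gives $\Phi(N)=O(N^{1/(s+1)}\log N)$. Since $s$ is arbitrary, part (a) and the trivial bound $R_N\le1$ finish the proof. ∎

**A.5 Proof of Theorem 2.** Let $b_j$ be the value of $\ell_j$ at $\lambda_j=1$, and let $a_j=\log(1+n_j)$. The posterior probability of $K=k$ is proportional to $r^k\prod_{i\le k}b_i$. Writing $w_j$ for the posterior probability of $K\ge j$, we have $\langle v_j\rangle=w_j/(1+n_j)$. Put
$$J^*=\log\log N/\log(3/2).$$

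*Lower bound.* Work under $P_0$. Let $\sigma_J$ be the number of trials before $J$ is opened, and evaluate all quantities at that time when it is finite. For $j<J$,
$$\frac{w_j}{1+n_j}\le\frac32w_J,\qquad\frac{w_j}{w_J}\ge(1-r)\prod_{j<i<J}b_i^{-1}.$$
Therefore
$$a_j\ge-\sum_{j<i<J}\log b_i-C\ge\frac12\sum_{j<i<J}(a_i-z_i^2)-C. \tag{A.11}$$

Fix a small $\epsilon>0$. The following two statements hold outside an event whose probability tends to zero as $J\to\infty$.

First, apply lemma 3 to the products $\prod_{j<i<J}b_i$ and take a union bound over $j$. The first inequality in equation A.11 gives $a_j\ge c\epsilon J$ for all $j\le(1-\epsilon)J$.

Second, equation A.5 shows that $z_i^2\le\epsilon a_i+\xi_i$ at all times, where the $\xi_i\ge0$ are i.i.d. and integrable. By the law of large numbers, $\sum_{i<J}\xi_i\le C_\epsilon J$.

Put $A_j=\sum_{j<i<J}a_i$. For $1\le j\le(1-2\epsilon)J$, the first statement gives $A_j\ge c\epsilon^2J^2$. The second then gives, for large $J$,
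$$A_{j-1}=A_j+a_j\ge\frac{3-\epsilon}2A_j-C_\epsilon J\ge\left(\frac32-\epsilon\right)A_j.$$
Iterating,
$$J\log(1+\sigma_J)\ge A_0\ge(3/2-\epsilon)^{(1-2\epsilon)J-1}.$$
Since $\epsilon$ is arbitrary, $P_0(J_N<(1+\eta)J^*)\to1$ for every $\eta>0$. Equation A.9 gives the lower bound.

*Upper bound.* We first bound the gains for arbitrary data. With $\chi=S_j^2/(1+n_j)$,
$$\mathrm{Var}\,\theta_j=\frac{w_j}{1+n_j}\left(1+(1-w_j)\chi\right).$$
Compare each $K<j$ with $K=j$, using $b_i\ge(1+N)^{-1/2}$. This gives $1-w_j\le N^{Cj}e^{-\chi/2}$, and hence $(1-w_j)\chi\le Cj\log N$. Thus
$$I_j\le Cj\log N\,\frac{w_j}{1+n_j}. \tag{A.12}$$

Now let $\theta\in\Theta_\beta$. If no stimulus is presented more than $N^{1/4}$ times, then $J_N\ge N^{3/4}$. Since $\Phi(N)=O(\log N)$, lemma 1 bounds the $P_0$-probability of this event by $10e^{-\sqrt N}$. Apply equation A.8, stopping when a count first exceeds $N^{1/4}$. Since $\|\theta\|_2\le1$, the $P_\theta$-probability is $O(N^{-1/4})$.

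We may therefore assume that some $x$ is presented more than $N^{1/4}$ times and that equation A.7 holds. At the last presentation of $x$, we have $I_x\le N^{-c}$. For $x\le N^{1/8}$, this follows from equation A.12. For larger $x$, it follows from
$$I_x\le\frac{1+z_x^2}{2n_x}\le C\left(\frac{\log N}{n_x}+x^{-2\beta}\right).$$
Since $I_x\ge I_1\ge1/(3(1+n_1))$, the final count of stimulus 1 satisfies $a_1\ge c\log N$.

Next, comparing $K=j$ with $K=j+1$ gives $w_{j+1}\ge cw_j(1+n_{j+1})^{-1/2}$. Hence $I_{j+1}\ge cw_j(1+n_{j+1})^{-3/2}$. At the last presentation of $j$ we have $I_j\ge I_{j+1}$. By equation A.12, the final counts satisfy
$$a_{j+1}\ge\tfrac23a_j-C\log\log N\qquad(j\le\log N).$$
This also holds trivially if $j$ is never presented. It follows that
$$a_j\ge c(2/3)^j\log N-3C\log\log N.$$
For fixed $\eta>0$ and large $N$, every $j\le(1-\eta)J^*$ is therefore presented at least $\log N$ times. Equation A.10 gives
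$$R_N(\beta)\le\lfloor(1-\eta)J^*\rfloor^{-2\beta}+J^*/\log N+O(N^{-1/4}).$$
Letting $\eta\to0$ completes the proof. ∎

**A.6 Proof of Theorem 3.** Choose an integer $k\ge144$ with $k/8-1-\log k-c_h\ge\log2$. Put $J=k^2$ and $\epsilon=1/(J(1+2\log J))$. Let $E$ be the event that
$$(\varepsilon_{j,1}+\dots+\varepsilon_{j,n})^2\le\epsilon n\log(1+n)\quad\text{for all }j<J\text{ and }n\ge1.$$

This event has positive probability $\delta$. To see this, consider one noise table. By the law of the iterated logarithm, for large $n_0$ there is positive probability that all sums $\varepsilon_{j,n_0+1}+\dots+\varepsilon_{j,n}$ stay within half of the allowed range. Independently, the first $n_0$ partial sums do so with positive probability. The $J-1$ tables are independent.

Suppose that $\theta_j=0$ for $j<J$, that $E$ holds, and that the rule is about to open $J$. Write
$$W_J=\int_1^\infty f(s)\,ds,\qquad f(s)=J^{-s}L(s)h(s).$$
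Put $u_j=n_jj^{-s}$. Let $T$ be the set of $s$ for which $u_j\ge k^s/12$ for at least $k/2$ indices $j\le k$. Since $\lambda_k=k^s\lambda_J$, lemma 4 with $M=k^s/12$ gives
$$\int_Tf\ge W_J/2. \tag{A.13}$$

Fix $s\in T$, and put $s'=3s/2$ and $u_j'=n_jj^{-s'}$. By equation A.1,
$$\log\frac{\ell_j(s')}{\ell_j(s)}\ge\frac12\log\frac{1+u_j}{1+u_j'}-\frac{z_j^2}{2(1+u_j')}.$$
On $E$ we have $z_j^2\le\epsilon(\log(1+u_j')+s'\log J)$. The subtracted terms therefore sum to at most $s$.

The logarithmic terms are all nonnegative. At least $k/4$ indices $j\le k$ have both $u_j\ge k^s/12$ and $j\ge k/4\ge36$. For these, $u_j'\ge k^{s/2}/12\ge1$, so
$$\frac{1+u_j}{1+u_j'}\ge\frac{j^{s/2}}2\ge e^s.$$
Consequently, for all $s\in T$,
$$f(3s/2)\ge e^{s(k/8-1-\log k-c_h)}f(s)\ge2f(s).$$
This gives $\int_Tf\le\frac12\int_1^\infty f(3s/2)\,ds\le W_J/3$, which contradicts equation A.13 because $W_J>0$.

So on $E$, no stimulus $x\ge J$ is ever opened. Equation A.9 gives $R_N(\beta)\ge\delta J^{-2\beta}$. On $E$, the posterior of each $\theta_j$ with $j\ge J$ remains symmetric about zero, so it cannot concentrate at a nonzero value. ∎

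**A.7 Proof of Theorem 4.** In this section, $\lesssim$ and $\gtrsim$ hide constants and powers of $\log N$.

*The posterior.* Write $\ell_j(u)$ for the value of $\ell_j$ at $\lambda_j=u$, and put $B_j=\sum_lq_l\ell_j(2^{-l})$. The posterior of $\mathcal A$ has the form of equation 4.1, with $p_jB_j$ in place of $p_j$. Let $w_j$ now denote the posterior probability that $j\in\mathcal A$.

Introduce a variable $G$ that, given $\mathcal A$, is gamma distributed with shape $|\mathcal A|+1$ and unit scale. Its posterior mean is
$$\kappa=1+\sum_jw_j.$$
Its posterior density is proportional to $e^{-G}\prod_j(1+Gp_jB_j)$, which is log-concave. In particular, $\kappa<\infty$. Given $G$, the events $j\in\mathcal A$ are independent, with odds $Gp_jB_j$.

A log-concave variable exceeds its mean with probability at least $1/e$ (Lovász & Vempala, 2007). Therefore
$$\frac1{2e}\min(1,\kappa p_jB_j)\le w_j\le\min(1,\kappa p_jB_j). \tag{A.14}$$
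By equation A.2, $I_j\to0$ as $j\to\infty$, so the infomax rule is well defined.

Let $u^*=2^{-l}$ be the largest scale not exceeding $1/(1+n_j)$. Then $q_l\gtrsim1$, and $\ell_j(u^*)\ge2^{-1/2}\ell_j(u)$ for all $0\le u\le u^*$. It follows that $B_j\gtrsim1$. It also follows that, given $j\in\mathcal A$, the posterior probability of $\lambda_j\ge u^*$ is $\gtrsim1$. On that event, $v_j\ge1/(4(1+n_j))$. Hence, for any data,
$$I_j\gtrsim\frac{\min(1,\kappa p_j)}{1+n_j}. \tag{A.15}$$

*The noise.* Let $B_j^*$ be the supremum over $n$ of the value of $B_j$ computed from $\varepsilon_{j,1},\dots,\varepsilon_{j,n}$ alone. These variables are independent, and the martingale maximal inequality gives $P(B_j^*>u)\le1/u$. For $u\ge1$, put
$$F(u)=\sum_j\min(1,up_jB_j^*).$$
Then
$$\frac{EF(u)}u\le\sum_j\min\left\{\frac1u,\ p_j\left(1+\log\frac1{p_j}\right)\right\},$$
which is finite and tends to zero by dominated convergence.

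The terms of $F$ are independent and lie in $[0,1]$, so $P(F(u)>2EF(u)+t)\le e^{-t}$. Apply this with $u=2^i$ and $t=i+2\log N$, for all $i\ge0$. With probability at least $1-2N^{-2}$,
$$F(u)\le2\log N+o(u)\quad\text{for all }u\ge1, \tag{A.16}$$
where $o(u)$ is a fixed deterministic function. From now on, fix $\theta\in\Theta_\beta$ and assume equations A.7 and A.16.

*Three phases.* Let $C_1$ be a large constant. At a given time, call a stimulus $x$

- *quiet* if $n_x\theta_x^2\le1/\log N$,
- *loud* if $n_x\theta_x^2\ge C_1\log N$,
- *intermediate* otherwise.

For quiet $x$, equation A.7 gives $z_x^2\lesssim1$. It also shows that $S_x^2v_x$ exceeds its noise-only value by at most $2\sqrt8+1$. Hence $B_x\le e^4B_x^*$.

Put $J=\lceil N^{1/(2\beta+2)}\rceil$. Since $\sum_{x>J}\theta_x^2\le J^2/N$, at most $2J$ stimuli have $\theta_x^2>J/N$. Any other nonquiet stimulus has $n_x>N/(J\log N)$, and there are at most $J\log N$ of these. By equation A.14,
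$$\kappa\le1+2J+J\log N+F(e^4\kappa).$$
Equation A.16 now gives $\kappa\lesssim J$ at all times up to $N$.

Fix $j\le J$, let $m$ be its final count, and put $Q=J(1+m)$. Since $p_j\gtrsim1/J$ and $\kappa\lesssim J$, equation A.15 shows that on every trial the selected stimulus $x$ has
$$I_x\gtrsim\kappa/Q. \tag{A.17}$$
We use this to count the trials in each phase.

*Quiet trials.* By equations A.2 and A.14, and since $\kappa\ge1$,
$$I_x\lesssim\frac{\kappa\min(1,p_xB_x^*)}{1+n_x}.$$
Thus $1+n_x\lesssim Q\min(1,p_xB_x^*)$ whenever a quiet $x$ is selected. The number of quiet trials is therefore $\lesssim QF(1)\lesssim Q$.

*Intermediate trials.* A stimulus that leaves the quiet phase has had at least $1/(\theta_x^2\log N)$ quiet trials. It has at most $C_1\log N/\theta_x^2$ intermediate trials. So the number of intermediate trials is also $\lesssim Q$.

*Loud trials.* A loud $x$ has $\theta_x^2\ge1/N$. Hence $x\le N^{1/(2\beta)}$ and $p_x\ge N^{-C}$. For $C_1$ large enough, equation A.7 gives $z_x^2\ge(C_1/4)\log N$ and
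$$B_x\ge q_0(1+N)^{-1/2}e^{z_x^2/4}\ge1/p_x.$$
Thus $w_x\ge1/(2e)$. Loud stimuli stay loud, so $\kappa\ge i/(2e)$ once $i$ stimuli have become loud.

It remains to bound the gain of a loud $x$. Put $\xi=z_x^2/(1+n_x\lambda_x)$. Since $S_xv_x=(S_x/n_x)\left(1-1/(1+n_x\lambda_x)\right)$,
$$\mathrm{Var}\,\theta_x\le(1+\langle\xi\rangle)/n_x.$$
Equation A.7 gives $z_x^2/(1+n_x)\le C\log N$, and so $\ell_x(\lambda_x)/\ell_x(1)\le N^Ce^{-\xi/2}$. Given all the other variances, the prior probability of $\lambda_x=1$ is at least $q_0p_x/2\ge N^{-C}$. The posterior probability of $\xi>u$ is therefore at most $N^Ce^{-u/2}$. Hence $\langle\xi\rangle\le C\log N$ and $I_x\lesssim1/n_x$.

By equation A.17, the $i$th stimulus to become loud can be selected in that phase only while $n_x\lesssim Q/i$. Summing over $i\le N$ shows that the number of loud trials is $\lesssim Q$.

Adding the three counts gives $N\lesssim Q$, that is, $m\gtrsim N/J$. This holds for all $j\le J$ on one event of probability at least $1-4N^{-2}$. Equation A.10 now gives $R_N(\beta)\lesssim N^{-\beta/(\beta+1)}$. ∎

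## References

Arbel, J., Gayraud, G., & Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scandinavian Journal of Statistics*, *40*, 549–570.

Arias-Castro, E., Candès, E., & Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, *59*, 472–481.

Bect, J., Bachoc, F., & Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, *25*, 2883–2919.

Bull, A. (2011). Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, *12*, 2879–2904.

Castillo, I., & van der Vaart, A. (2012). Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. *Annals of Statistics*, *40*, 2069–2101.

Chen, Y., Hassani, S. H., Karbasi, A., & Krause, A. (2015). Sequential information maximization: When is greedy near-optimal? *Proceedings of Machine Learning Research*, *40*, 338–363.

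Eskenazis, A., Nayar, P., & Tkocz, T. (2018). Gaussian mixtures: Entropy and geometric inequalities. *Annals of Probability*, *46*, 2908–2945.

Knapik, B., Szabó, B., van der Vaart, A., & van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probability Theory and Related Fields*, *164*, 771–813.

Krause, A., & Guestrin, C. (2007). Nonmyopic active learning of Gaussian processes: An exploration-exploitation approach. In *Proceedings of the 24th International Conference on Machine Learning*.

Kujala, J. (2016). Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli*, *22*, 615–651.

Li, X., & Zhao, H. (2024). *Globally-optimal greedy experiment selection for active sequential estimation*. arXiv:2402.08602.

Lindley, D. (1956). On a measure of the information provided by an experiment. *Annals of Mathematical Statistics*, *27*, 986–1005.

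Locatelli, A., & Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. In *Proceedings of the 31st Conference on Learning Theory*.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, *30*, 307–358.

MacKay, D. (1992). Information-based objective functions for active data selection. *Neural Computation*, *4*, 590–604.

Paninski, L. (2005). Asymptotic theory of information-theoretic experimental design. *Neural Computation*, *17*, 1480–1507.

Park, M., & Pillow, J. (2012). Bayesian active learning with localized priors for fast receptive field characterization. In *Advances in neural information processing systems, 25*.

Srinivas, N., Krause, A., Kakade, S., & Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proceedings of the 27th International Conference on Machine Learning*.

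Szabó, B., van der Vaart, A., & van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Annals of Statistics*, *43*, 1391–1428.

van der Vaart, A., & van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. *Annals of Statistics*, *37*, 2655–2675.
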